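\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\Alg}{\mathcal{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\allOne}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sublinear Time Shortest Paths to Most Targets\\ in Every Constant-Degree Spectral Expander}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Alon, Gr\o nlund, J\o rgensen and Larsen showed that in a sufficiently strong expander, bidirectional breadth first search finds a shortest path from any source to most targets in sublinear time. For an $(n,d,\lambda)$-graph, their analysis needs $\lambda$ to be below roughly $d^{3/4}$. We remove this restriction. For every fixed $d \geq 3$ and $2\sqrt{d-1} \leq \lambda<d$, balanced bidirectional search from any source to a uniform random target visits $O(n^{\alpha})$ nodes in expectation, for an explicit $\alpha<1$. This exponent improves on the earlier one for every $\lambda>2\sqrt{d-1}$. The proof uses a new bound on distances in expanders, which beats the classical Chebyshev bound for all but finitely many $\lambda$ in each degree. For $d-3$ explicit values of $\lambda$ above the Ramanujan threshold, we show that with a worst case source, no randomized algorithm saves more than a logarithmic factor. Finally, for every $d \geq 3$ and all but countably many $\lambda$, we express the optimal exponent through the growth of infinite regular graphs, and show that balanced bidirectional search attains it.
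\end{abstract}

\section{Introduction}
How much of a graph must we read to find a shortest path between two nodes $s$ and $t$? In the worst case the answer is a constant fraction of it. In random graphs however, breadth first searches (BFS) started from $s$ and $t$ typically meet long before that, see e.g.~\cite{BN}. Alon, Gr\o nlund, J\o rgensen and Larsen~\cite{AGJL} showed that randomness may be replaced by spectral expansion. Recall that an $(n,d,\lambda)$-graph is a $d$-regular graph on $n$ nodes in which all adjacency eigenvalues but the largest lie in $[-\lambda,\lambda]$. Their main theorem says that in such a graph, for every source $s$ and all but $\delta n$ targets $t$, bidirectional BFS visits $O((d-1)^{\lceil (1/4)\lg_{d/\lambda}(n/\delta)\rceil})$ nodes.

Their proof bounds the distance from $s$ to a typical target, and charges each search for a full tree of half that depth. One may thus improve it by inserting a better distance bound. The best one we know of comes from Chebyshev polynomials, as in the diameter bound of Chung, Faber and Manteuffel~\cite{CFM}. Nestoridi and Sarnak~\cite{NS} showed in this way that all but $\delta n$ nodes are within distance $\lg_{\Gamma_0}(n/\delta)+O(1)$ of $s$, where
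\[
\Gamma_0 = \left(\frac{d+\sqrt{d^2-\lambda^2}}{\lambda}\right)^2 .
\]
Together,~\cite{AGJL} and~\cite{NS} give the exponent $\ln(d-1)/(2\ln \Gamma_0)$. For Ramanujan graphs, where $\lambda=2\sqrt{d-1}$, this is $1/2$. But it is at least $1$ once $\lambda \geq 2d^{3/4}$, while the lower bound in~\cite{AGJL} is only $\Omega(\sqrt n)$. This raises two questions. Does every spectral gap suffice for sublinear time, and is $\sqrt n$ always the right answer? We show that the answers are yes and no, respectively.

Throughout, graphs are simple, undirected and unweighted. The parameters $d \geq 3$ and $2\sqrt{d-1} \leq \lambda<d$ are fixed, and hidden constants may depend on them, but never on $n$ or $\delta$. As in~\cite{AGJL}, a \emph{node-incidence query} names a node and returns its set of incident edges.

\paragraph{Shortest $s$-$t$ Path.}
We study \emph{balanced} bidirectional BFS, which always adds a layer to the smaller of its two trees. Balancing rules of this kind go back to Pohl~\cite{Pohl}. To state our bound, let $\{c\}$ denote the fractional part of $c$ and define
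\[
\Phi(c) = 4c(d-c) + \{c\}(1-\{c\})\,\frac{(d-2c)^2}{c(d-c)}, \qquad 1 \leq c \leq d/2 .
\]
This function increases continuously from $4(d-1)$ to $d^2$ (see Section~\ref{sec:growth}). Let $c$ be the solution of $\Phi(c)=\lambda^2$, and put
\[
\Gamma = \Gamma(d,\lambda) = \frac{d-c}{c} \in (1,d-1], \qquad\qquad \alpha(g) = \frac{\ln(d-1)}{\ln(d-1)+\ln g} \quad\text{for } g>1 .
\]

\begin{theorem}
\label{thm:upper}
Let $G$ be an $(n,d,\lambda)$-graph, $s$ any node and $0<\delta<1$. For all but at most $\delta n$ targets $t$, balanced bidirectional BFS returns a shortest $s$-$t$ path having visited $O((n/\delta)^{\alpha(\Gamma)})$ nodes. For a uniform random $t$, it visits $O(n^{\alpha(\Gamma)})$ nodes in expectation.
\end{theorem}

The exponent $\alpha(\Gamma)$ is always less than $1$. To compare it with earlier bounds, note that $\Gamma_0=(d-c_0)/c_0$, where $c_0<d/2$ solves $4c_0(d-c_0)=\lambda^2$. Hence $\Gamma \geq \Gamma_0$, with equality only if $c_0$ is an integer. For $\lambda>2\sqrt{d-1}$ we have $(d/\lambda)^2<\Gamma_0<d-1$, and so
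\[
\alpha(\Gamma) \;\leq\; \alpha(\Gamma_0) \;<\; \frac{\ln(d-1)}{2\ln\Gamma_0} \;<\; \frac{\ln(d-1)}{4\ln(d/\lambda)} .
\]
For Ramanujan graphs we get $O(\sqrt{n/\delta})$, which already follows from~\cite{AGJL,NS}. The table gives some sample exponents.
\begin{center}
\begin{tabular}{cc|ccc}
$d$ & $\lambda$ & \cite{AGJL} & \cite{AGJL} with \cite{NS} & Theorem~\ref{thm:upper}\\ \hline
$4$ & $\sqrt2+\sqrt6$ & $>1$ & $>1$ & $2/3$\\
$10$ & $8$ & $>1$ & $0.792$ & $0.613$\\
$100$ & $28$ & $0.902$ & $0.590$ & $0.541$\\
$100$ & $60$ & $>1$ & $>1$ & $0.677$
\end{tabular}
\end{center}

The improvement has two sources. The first is to play the slowest possible growth around $s$ against the fastest possible growth around $t$. Bl\"asius and Wilhelm~\cite{BW} used a trade-off of this type, under assumptions on the BFS layers of the given pair of nodes. The second is the new term in $\Phi$. It exploits that the number of neighbors a node has in the previous BFS layer is an integer, which the Chebyshev method does not see. As a by-product, we improve the leading constant in the diameter bound $2\lg_{\Gamma_0} n+O(1)$ of~\cite{CFM} whenever $c_0$ is not an integer:

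\begin{corollary}
\label{cor:diam}
Every $(n,d,\lambda)$-graph has diameter at most $2\lg_\Gamma n+O(1)$.
\end{corollary}

\paragraph{Lower Bounds.}
The formula for $\Gamma$ may look like an artifact of the proof. Our second result shows that at $d-3$ values of $\lambda$ in each degree, including those in the table, it is the truth for all algorithms.

\begin{theorem}
\label{thm:lower}
Let $a,b$ be positive integers with $b \in \{a,a+1\}$ and $3 \leq a+b<d$, and let $\lambda=\sqrt{a(d-b)}+\sqrt{b(d-a)}$. Then $\Gamma=\sqrt{(d-a)(d-b)/(ab)}$. For every $\eps>0$ there is an $\eta>0$ such that for infinitely many $n$, there is a distribution over $(n,d,\lambda)$-graphs with a fixed source $s$ and the following property. Any randomized algorithm making at most $\eta (n/\ln n)^{\alpha(\Gamma)}$ node-incidence queries reports a shortest path from $s$ to a uniform random target with probability at most $\eps$.
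\end{theorem}

When $b=a+1$ we have $\Gamma>\Gamma_0$, so the new term in $\Phi$ is needed to get the right exponent. Theorem~\ref{thm:lower} also separates shortest paths from short paths. If $\lambda \leq d/2$, then a path of length $O(\ln n)$ between any two nodes can be found with constant probability using $O(\sqrt n)$ queries~\cite{AGJL}. For e.g.\ $d=100$ and $\lambda=28$, a shortest path costs polynomially more.

For the remaining $\lambda$ we do not have a closed form for the optimal exponent, but we can still identify it. The \emph{growth rate} of an infinite connected graph is $\limsup_{r} |B_r(s)|^{1/r}$, where $B_r(s)$ is the ball of radius $r$ around any fixed node $s$. Let $\gamma(d,\lambda)$ be the infimum of the growth rates of infinite connected $d$-regular graphs whose adjacency operator has $\ell_2$-norm at most $\lambda$.

\begin{theorem}
\label{thm:all}
For every $d \geq 3$, all but countably many $\lambda \in (2\sqrt{d-1},d)$ and every fixed $\eps>0$, the following holds with $\alpha^\star=\alpha(\gamma(d,\lambda))$.
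\begin{enumerate}
\item In any $(n,d,\lambda)$-graph, for every source, every $0<\delta<1$ and all but at most $\delta n$ targets, balanced bidirectional BFS visits $O((n/\delta)^{\alpha^\star+\eps})$ nodes.
\item For infinitely many $n$, there is a distribution over $(n,d,\lambda)$-graphs with a fixed source on which any randomized algorithm making at most $n^{\alpha^\star-\eps}$ node-incidence queries reports a shortest path to a uniform random target with probability at most $\eps$.
\end{enumerate}
\end{theorem}

The closest earlier result is by Haeupler, Hlad\'ik, Rozho\v{n}, Tarjan and T\v{e}tek~\cite{HHRTT}, who showed that bidirectional BFS is instance-optimal on unweighted multigraphs up to a factor of the maximum degree. Their competitors must be correct on every input. Ours may rely on the expansion promise and may fail on most targets. Like them, we create shortcuts by switching pairs of edges, but we must serve most targets at once while preserving the eigenvalue bound. Note that our lower bounds use a specially chosen source. We do not know the optimal exponent when the source is random too.

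\paragraph{Overview.}
Section~\ref{sec:upper} reduces the analysis of the algorithm to the growth of sets, and proves two growth bounds. These give Theorem~\ref{thm:upper}, Corollary~\ref{cor:diam} and the first part of Theorem~\ref{thm:all}. Section~\ref{sec:lower} turns slowly growing infinite graphs into hard expanders, which gives the lower bounds.

\section{Upper Bounds}
\label{sec:upper}
For a non-empty set of nodes $S$, let $B_k(S)$ be the nodes at distance at most $k$ from $S$, and $L_k(S)$ those at distance exactly $k$. We write $A_G$, or just $A$, for the adjacency matrix. In a $d$-regular graph with $d \geq 3$, every node $v$ has $|B_k(v)| \leq 3(d-1)^k$. In a graph of maximum degree at most $d$, we say that a node $v$ has $d-\deg(v)$ \emph{stubs}.

\subsection{Shortest Path}
Balanced bidirectional BFS maintains BFS trees of two balls $B_{r_s}(s)$ and $B_{r_t}(t)$, starting from $r_s=r_t=0$. While the balls are disjoint, it increases the radius of the smaller one by one. They first intersect when $r_s+r_t=\dist(s,t)$, and the two tree paths to a common node then form a shortest path.

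Call $g>1$ \emph{admissible} if there is a constant $\eps_0>0$ such that
\[
|B_k(S)| \geq \eps_0 \min\{n,\; g^k|S|\}
\]
for all $n$, all $(n,d,\lambda)$-graphs, all non-empty sets $S$ and all $k \geq 0$. Our upper bounds rest on three lemmas.

\begin{lemma}
\label{lem:bfs}
Let $g$ be admissible and $G$ an $(n,d,\lambda)$-graph. Any two non-empty sets $S,Z$ satisfy
\begin{equation}
\label{eq:dist}
\dist(S,Z) \leq \lg_g \frac{n^2}{|S||Z|}+O(1).
\end{equation}
Moreover, for every source, every $0<\delta<1$ and all but at most $\delta n$ targets, balanced bidirectional BFS visits $O((n/\delta)^{\alpha(g)})$ nodes.
\end{lemma}

\begin{lemma}
\label{lem:growth}
$\Gamma(d,\lambda)$ is admissible.
\end{lemma}

\begin{lemma}
\label{lem:infinite}
For every $\lambda' \in (\lambda,d)$, the number $\gamma(d,\lambda')$ is admissible.
\end{lemma}

Lemmas~\ref{lem:bfs} and~\ref{lem:growth} give the first claim of Theorem~\ref{thm:upper}. The bound on the expectation follows since $\int_0^1 \delta^{-\alpha(\Gamma)}\,d\delta$ is finite. Corollary~\ref{cor:diam} is~\eqref{eq:dist} for singletons. The function $\gamma(d,\cdot)$ is non-increasing, so it is continuous at all but countably many $\lambda$. At a point of continuity, the first part of Theorem~\ref{thm:all} follows from Lemmas~\ref{lem:bfs} and~\ref{lem:infinite} by taking $\lambda'$ close to $\lambda$.

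\begin{proof}[Proof of Lemma~\ref{lem:bfs}]
The ball $S'$ of radius $\lceil \lg_g(n/|S|)\rceil$ around $S$ and the ball $Z'$ of radius $\lceil \lg_g(n/|Z|)\rceil$ around $Z$ each have at least $\eps_0 n$ nodes. Splitting off the top eigenvector gives
\[
\allOne_{S'}^T A^r \allOne_{Z'} \geq d^r|S'||Z'|/n-\lambda^r\sqrt{|S'||Z'|},
\]
which is positive once $(d/\lambda)^r>1/\eps_0$. Thus $\dist(S',Z')=O(1)$, proving~\eqref{eq:dist}.

Now let $Q=C(n/\delta)^{\alpha(g)}$ for a large constant $C \geq 3$. We may assume $Q<n$. Let $j$ be the largest radius with $|B_j(s)| \leq Q$ and let $k=\lfloor \lg_{d-1}(Q/3)\rfloor$, so that $|B_k(t)| \leq Q$ for every $t$. Suppose $\dist(s,t) \leq j+k$. As long as the balls are disjoint, we have $r_s<j$ or $r_t<k$, so the smaller ball has at most $Q$ nodes. Hence neither ball ever exceeds $(d+1)Q$ nodes.

It remains to bound the set $Z$ of targets with $\dist(s,t)>j+k$, which we may assume is non-empty. The set $S=B_{j+1}(s)$ has more than $Q$ nodes and $\dist(S,Z) \geq k$. By~\eqref{eq:dist},
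\[
|Z| = O\left(\frac{n^2}{Qg^k}\right) = O\left(\frac{n^2}{Q^{1+\ln g/\ln(d-1)}}\right) = O\left(C^{-1/\alpha(g)}\,\delta n\right).
\]
This is at most $\delta n$ when $C$ is large enough.
\end{proof}

\subsection{Growth in Expanders}
\label{sec:growth}
We first check that $\Gamma$ is well defined. Clearly $\Phi$ is continuous. For $1 \leq c<d/2$ and $m=\lfloor c\rfloor$, we have
\[
d^2-\Phi(c) = \frac{(d-2c)^2}{d-c}\left(d-2m-1+\frac{m(m+1)}{c}\right).
\]
For fixed $m$, both factors are positive and strictly decreasing in $c$. Hence $\Phi$ is strictly increasing.

To prove Lemma~\ref{lem:growth}, we use a test vector $x$ that decays exponentially with the distance from $S$. This is a classical way to relate growth and spectrum, due to Brooks~\cite{Brooks} for manifolds, see Fujiwara~\cite{Fujiwara} for graphs. Our gain comes from estimating $\|Ax\|^2$ one node at a time. In the next lemma, $b$, $h$ and $f$ count the backward, horizontal and forward edges of a node.

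\begin{lemma}
\label{lem:local}
Let $y=\sqrt\Gamma$. There are constants $\mu,\kappa>0$ such that all non-negative integers $b,h,f$ with $b+h+f=d$ satisfy
\[
(by+h+f/y)^2 \geq \lambda^2+\mu(\Gamma b-f),
\]
and such that the two sides differ by at least $\kappa$ when $b=0$.
\end{lemma}

\begin{proof}
Start with $h=0$. Let $u(z)=zy+(d-z)/y$, let $c$ solve $\Phi(c)=\lambda^2$ and let $m=\lfloor c\rfloor \geq 1$. The function
\[
\ell(z)=u(z)^2-(y-1/y)^2(z-m)(z-m-1)
\]
is affine, as the quadratic terms cancel. It is increasing since $\ell(m)=u(m)^2<u(m+1)^2=\ell(m+1)$. From $y^2=(d-c)/c$ we get $u(c)^2=4c(d-c)$ and $(y-1/y)^2=(d-2c)^2/(c(d-c))$, so $\ell(c)=\Phi(c)=\lambda^2$. The function $\Gamma z-(d-z)$ is also affine and increasing, and it vanishes at $c$. Therefore $\ell(z)=\lambda^2+\mu(\Gamma z-(d-z))$ for some $\mu>0$. As $b$ is an integer, $(b-m)(b-m-1) \geq 0$. Hence $u(b)^2 \geq \ell(b)$, with strict inequality for $b=0$.

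For $h \geq 1$ we prove strict inequality by induction on $h$. Average the inequalities for $(b+1,h-1,f)$ and $(b,h-1,f+1)$ with weights $1/(1+\Gamma)$ and $\Gamma/(1+\Gamma)$. The right hand sides average to $\lambda^2+\mu(\Gamma b-f)$. With $z=by+(h-1)+f/y>0$, the left hand sides average to
\[
\frac{(z+y)^2+y^2(z+1/y)^2}{1+y^2} = z^2+\frac{4y}{1+y^2}\,z+1 < (z+1)^2 ,
\]
as required. The inequality is thus strict for each of the finitely many triples with $b=0$, which gives $\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Pick $i \in \{0,\dots,k\}$ maximizing $|B_i(S)|\Gamma^{-i}$. Replacing $(S,k)$ by $(B_i(S),k-i)$ leaves $B_k(S)$ unchanged and does not decrease $\Gamma^k|S|$. We may therefore assume $|B_i(S)| \leq \Gamma^i|S|$ for all $i \leq k$. We may also assume $k \geq 1$. Write $N=|B_k(S)|$ and $L_i=L_i(S)$.

Let $x_v=y^{-i}$ for $v \in L_i$ with $i \leq k$, and $x_v=0$ otherwise. If $v \in L_i$ with $i<k$ has $b$, $h$ and $f$ neighbors in $L_{i-1}$, $L_i$ and $L_{i+1}$, then $(Ax)_v=y^{-i}(by+h+f/y)$. Nodes of $S$ have $b=0$. Let $e_i$ be the number of edges between $L_{i-1}$ and $L_i$, with $e_0=0$. Applying Lemma~\ref{lem:local} to every node of $B_{k-1}(S)$ gives
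\[
\|Ax\|^2 \geq \lambda^2\left(\|x\|^2-\Gamma^{-k}|L_k|\right)+\mu\sum_{i=0}^{k-1}\Gamma^{-i}(\Gamma e_i-e_{i+1})+\kappa|S| .
\]
The sum telescopes to $-\Gamma^{1-k}e_k$, and $e_k \leq dN$. Hence
\[
\|Ax\|^2 \geq \lambda^2\|x\|^2+\kappa|S|-O(\Gamma^{-k}N).
\]
On the other hand, the eigenvalue bound gives $\|Ax\|^2 \leq \lambda^2\|x\|^2+d^2(\allOne^Tx)^2/n$. Summing two geometric series,
\[
\allOne^Tx \leq \sum_{i=0}^k \min\{|S|y^i,\; Ny^{-i}\} \leq \frac{2y}{y-1}\sqrt{|S|N}.
\]
Combining these bounds and dividing by $|S|$ yields $\kappa \leq O(N/(\Gamma^k|S|))+O(N/n)$. Thus $N=\Omega(\min\{n,\Gamma^k|S|\})$.
\end{proof}

\subsection{Growth in Infinite Graphs}
We now prove Lemma~\ref{lem:infinite}. The $d$-regular tree has norm $2\sqrt{d-1}$, so $\gamma(d,\lambda) \leq d-1$. In an infinite $d$-regular graph of norm at most $\lambda$, Cauchy-Schwarz applied to $A^r\allOne_{\{s\}}$ gives $d^r \leq \lambda^r\sqrt{|B_r(s)|}$. Hence $\gamma(d,\lambda) \geq (d/\lambda)^2>1$.

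Given a slowly growing set in a finite expander, we chain copies of its neighborhood into a slowly growing infinite graph. We bound the norm of that graph with a partition of unity, a standard device known as IMS localization.

\begin{proof}[Proof of Lemma~\ref{lem:infinite}]
Choose an integer $R \geq 2$ and then $0<\eps_1<1$ such that
\[
\nu := \lambda+d(d+1)^R\eps_1 \leq \lambda'\cos(\pi/(2R)).
\]
Let $S$ be a non-empty set in an $(n,d,\lambda)$-graph $G$. We may assume $k>R$ and $|B_k(S)| \leq \eps_1 n$, since otherwise the claimed bound holds with a small enough $\eps_0$. The subgraph induced by $W=B_{k+R}(S)$ then has largest eigenvalue at most $\lambda+d|W|/n \leq \nu$.

\emph{Construction.} Every finite graph has finite covers of arbitrarily large girth, because free groups are residually finite. Take an $m$-sheeted cover of $G$ of girth more than $2R$. By taking two copies, we may assume $m$ is even. Let $F$ be the subgraph induced by the preimage of $B_k(S)$. The \emph{level} of a node of $F$ is the distance from its image to $S$. The stubs of a node correspond to the edges that leave $B_k(S)$ at its image, so all stubs are at level $k$. Their number is even, say $2w$. As $G$ is connected, $0<2w \leq dm|B_k(S)|$. Greedily choose a set $P$ of $\Omega(m|S|)$ edges of $F$, each with an endpoint at level $0$, at pairwise distance more than $2R$.

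We build an infinite graph $H$ in generations $H_0,H_1,\dots$, where $H_i$ is made from $n_i$ copies of $F$. Let $H_0=F$. Given $H_i$, take $n_{i+1}=\lceil n_iw/|P|\rceil$ new copies of $F$ and delete $n_iw$ of their $P$-edges to obtain $H_{i+1}$. Call the $2n_iw$ endpoints of the deleted edges \emph{entries}. Join them bijectively to the $2n_iw$ level-$k$ stubs of $H_i$. The graph $H$ is simple and $d$-regular.

\emph{Growth.} We have $n_i \leq (1+w/|P|)^i$. The function with value $ik+\max\{1,\mathrm{level}(v)\}$ at $v \in H_i$ changes by at most one along each edge. A ball of radius $r$ around a fixed node thus meets only the first $r/k+O(1)$ generations. Every component of $H$ therefore has growth rate at most $(1+w/|P|)^{1/k}$.

\emph{Norm.} For $v \in H_i$, let $\rho(v) \in [0,\infty]$ be its distance inside $H_i$ to the nearest entry. Let $Y_i$ be the subgraph of $H$ induced by $H_i$ and the nodes of $H_{i+1}$ with $\rho<R$. By the girth and the choice of $P$, any two entries are at distance at least $2R$ in $H_{i+1}$, and $Y_i$ consists of $H_i$ with a tree of depth at most $R$ hanging from each level-$k$ stub. The projection of $H_i$ to $G$ extends along these trees to a homomorphism from $Y_i$ to $G[W]$ that is injective on the neighbors of each node. Such a map sends distinct walks from a given node to distinct walks. Hence the largest eigenvalue of $Y_i$ is at most $\nu$.

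Set $\varphi(v)=i+\min\{1,\rho(v)/R\}$ for $v \in H_i$. Then $\varphi \geq 1$, since $H_0$ has no entries. As $k>R$, both ends of an edge between $H_i$ and $H_{i+1}$ have value $i+1$. So for every edge $uv$, the values $\varphi(u),\varphi(v)$ differ by at most $1/R$ and lie in a common interval $[j,j+1]$ with $j \geq 1$ an integer. For $i \geq 0$, let $\chi_i(v)=\sin(\frac\pi2(\varphi(v)-i))$ if $i<\varphi(v)<i+2$, and $\chi_i(v)=0$ otherwise. Then $\chi_i$ is supported on $Y_i$, we have $\sum_i\chi_i^2=1$, and every edge $uv$ satisfies
\[
\sum_i\chi_i(u)\chi_i(v)=\cos\left(\tfrac\pi2(\varphi(u)-\varphi(v))\right) \geq \cos(\pi/(2R)).
\]
For any finitely supported non-negative vector $x$, it follows that
\[
\cos(\pi/(2R))\,x^TA_Hx \leq \sum_i(\chi_ix)^TA_H(\chi_ix) \leq \nu\sum_i\|\chi_ix\|^2=\nu\|x\|^2 .
\]
Thus $\|A_H\| \leq \lambda'<d$, and in particular all components of $H$ are infinite. The definition of $\gamma$ now gives $\gamma(d,\lambda')^k \leq 1+w/|P|=O(|B_k(S)|/|S|)$.
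\end{proof}

\section{Lower Bounds}
\label{sec:lower}
Our hard instances place $s$ at the root of a slowly growing graph, whose boundary is attached to a near-Ramanujan graph holding most of the nodes. We then hide random shortcuts between the two parts. For most targets, every shortest path uses a shortcut close to the target, and such a shortcut is hard to find from either side.

In this section $\lambda>2\sqrt{d-1}$, and $\theta$ is the larger root of $\theta+(d-1)/\theta=\lambda$. Note that $\theta>\lambda/2$. A \emph{$\tau$-weighting} of a $d$-regular graph is a positive function $\omega$ on its nodes with
\[
\sum_{u \sim v}\omega(u) \leq \lambda\omega(v) \quad\text{for all } v, \qquad\qquad \omega(u) \leq \tau\omega(v) \quad\text{for all adjacent } u,v .
\]
An infinite connected $d$-regular graph with a root $s$ is a \emph{$g$-funnel} if it has a $\tau$-weighting for some $\tau<\theta$, and for infinitely many $k$ there is a $j$ with
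\begin{equation}
\label{eq:funnel}
|L_j(s)| \geq d(d-1)^k \qquad\text{and}\qquad |B_{j+k+2}(s)|=O((d-1)^kg^k).
\end{equation}

\begin{lemma}
\label{lem:funnels}
(i) For $a,b,\lambda$ as in Theorem~\ref{thm:lower}, we have $\Gamma=\sqrt{(d-a)(d-b)/(ab)} \in (1,d-1)$, and a $\Gamma$-funnel exists. (ii) If $2\sqrt{d-1} \leq \lambda'<\lambda$ and $g>\gamma(d,\lambda')$, then a $g$-funnel exists.
\end{lemma}

\begin{lemma}
\label{lem:hard}
If a $g$-funnel exists and $1<g<d-1$, then the lower bound of Theorem~\ref{thm:lower} holds for $(n,d,\lambda)$-graphs with $\alpha(g)$ in place of $\alpha(\Gamma)$.
\end{lemma}

Theorem~\ref{thm:lower} is immediate from the two lemmas. For the second part of Theorem~\ref{thm:all}, let $\gamma(d,\cdot)$ be continuous at $\lambda$. If $\gamma(d,\lambda)<d-1$, then the lemmas apply to every $g$ strictly between these two numbers, and we take $g$ close to $\gamma(d,\lambda)$. If $\gamma(d,\lambda)=d-1$, then $\alpha^\star=1/2$ and known results suffice. Indeed, a random $d$-regular graph is an $(n,d,\lambda)$-graph with probability $1-o(1)$~\cite{Friedman}, and $o(\sqrt n)$ queries yield a path between two given distinct nodes of it with probability $o(1)$~\cite[Theorem 5]{AGJL}.

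\subsection{Funnels}
\begin{proof}[Proof of Lemma~\ref{lem:funnels}]
(i) The assumptions give $2 \leq b \leq d/2$ and $a<d/2$. So $g=\sqrt{(d-a)(d-b)/(ab)}$ lies in $(1,d-1)$, and $c=d/(1+g)$ lies in $[a,b]$. Let $y=\sqrt g$ and $u(z)=zy+(d-z)/y$. Expanding, and using $ab(g^2-1)=d(d-a-b)$, gives
\[
u(a)u(b)=d(a+b)+2ab(g-1)=\lambda^2, \qquad (u(a)+u(b))u(c)=\frac{2d((a+b)g+2d-a-b)}{1+g}=2\lambda^2 .
\]
Hence $\Phi(c)=u(c)^2+(u(c)-u(a))(u(b)-u(c))=\lambda^2$. This shows that $2\sqrt{d-1}<\lambda<d$ and $\Gamma=g$.

Let $c_i=a$ for odd $i$ and $c_i=b$ for even $i$. We build the funnel layer by layer from $L_0=\{s\}$. Suppose $L_{i-1}$ has $e_i \geq d$ stubs. Create a layer $L_i$ of $\max\{d,\lceil e_i/c_i\rceil\}$ nodes. List the stubs node by node, and join them to the nodes of $L_i$ in cyclic order. No parallel edges arise since $|L_i| \geq d$, and each new node gets between $1$ and $c_i$ edges. The new layer has $e_{i+1}=d|L_i|-e_i \geq (d-c_i)|L_i| \geq d$ stubs, and
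\[
0 \leq e_{i+1}-\frac{d-c_i}{c_i}\,e_i \leq d^2 .
\]
Two consecutive factors $(d-c_i)/c_i$ multiply to $g^2>1$, so $e_i$ and $|L_i|$ are $\Theta(g^i)$. For every $k$, the least $j$ with $|L_j| \geq d(d-1)^k$ therefore satisfies~\eqref{eq:funnel}.

Let $\omega_i=y^{-i}\sqrt{u(c_i)}$, and give the nodes of $L_i$ weight $\omega_i$. Since $u(a)u(b)=\lambda^2$, every integer $i$ satisfies
\[
c_i\omega_{i-1}+(d-c_i)\omega_{i+1}=\lambda\omega_i .
\]
A node of $L_i$ has at most $c_i$ neighbors in $L_{i-1}$ and the rest in $L_{i+1}$. As $\omega_{i-1}>\omega_{i+1}$, the first condition on a weighting holds. The identity also gives $\omega_{i+1}/\omega_i<\lambda/2<\theta$ for all $i$, and $\omega_{i-1}/\omega_i<\lambda/2<\theta$ when $c_i \geq 2$. If $c_i=1$, then $c_{i+1}=2$. So $\omega_{i+1}/\omega_i>1/\theta$ and $\omega_{i-1}/\omega_i<\lambda-(d-1)/\theta=\theta$. These ratios take at most four values, so their maximum $\tau$ is less than $\theta$.

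(ii) Take an infinite connected $d$-regular graph with $\|A\| \leq \lambda'$ and growth rate $g_0 \in (1,g)$, and any root $s$. Pick $\nu \in (\lambda',\lambda)$ and let $\omega=\sum_{r \geq 0}\nu^{-r}A^r\allOne_{\{s\}}$. Then $\omega$ is positive and $A\omega \leq \nu\omega$. Let $\tau \leq \nu$ be the supremum of $\omega(u)/\omega(v)$ over adjacent nodes. Every such ratio is at least $1/\tau$, and hence at most $\nu-(d-1)/\tau$. Thus $\tau+(d-1)/\tau<\lambda$, which implies $\tau<\theta$.

Since $g_0>1$, there is an infinite sequence of $j$ along which $|L_j(s)|=g_0^{j+o(j)}$. For these, let $k=\lfloor\lg_{d-1}(|L_j(s)|/d)\rfloor=\Theta(j)$. Then $|B_{j+k+2}(s)| \leq g_0^{j+k+o(j)}=(d-1)^kg_0^{k+o(k)}$, which gives~\eqref{eq:funnel}.
\end{proof}

\subsection{Patching a Funnel into an Expander}
Let $X$ be a $d$-regular graph, $P$ a matching in $X$, and $F$ a finite graph with exactly $2|P|$ stubs. To \emph{patch $F$ into $X$ along $P$}, delete the edges of $P$ and join their endpoints bijectively to the stubs of $F$. The result is simple and $d$-regular. Attaching a gadget to an expander in such a way is an idea of Kahale~\cite{Kahale}, developed by Alon, Ganguly and Srivastava~\cite{AGS} and by Alon and Wei~\cite{AW}. We need a version with no loss in $\lambda$, so we include a proof.

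\begin{lemma}
\label{lem:patch}
For all $2\sqrt{d-1}<\nu<\lambda$ and $0<\tau<\theta$, there is an integer $R \geq 1$ with the following property. Let $X$ be an $(N,d,\nu)$-graph of girth more than $2R+1$, and $P$ a set of its edges at pairwise distance more than $R$. Let $F$ be a finite subgraph, with $2|P|$ stubs, of a $d$-regular graph that has a $\tau$-weighting. Then any graph $G$ obtained by patching $F$ into $X$ along $P$ is an $(N+|F|,d,\lambda)$-graph.
\end{lemma}

\begin{proof}
Let $\xi=(\theta-\tau)/(\theta+1)^2$. By the Weierstrass theorem, there is a polynomial $p$, the square of a real polynomial, with $0 \leq p(z)-1/(\lambda-z) \leq \xi$ on $[-d,\nu]$. Let $R \geq 1$ bound its degree.

Fix $\sigma \in \{1,-1\}$ and a vector $x$ on the nodes of $X$. If $\sigma=1$, assume $x \perp \allOne$. In both cases, $x$ is a combination of eigenvectors of $\sigma A_X$ with eigenvalues in $[-d,\nu]$. Working in an eigenbasis and using $p \geq 0$, we get for every vector $z$ that
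\begin{equation}
\label{eq:dual}
2z^Tx \leq x^T(\lambda I-\sigma A_X)x+z^Tp(\sigma A_X)z .
\end{equation}
Let $U$ be the set of endpoints of $P$. The restriction of $p(\sigma A_X)$ to $U$ is block diagonal, with a $2 \times 2$ block for each edge of $P$. By the girth assumption, each block equals the block of $p(\sigma A_T)$ at an edge of the $d$-regular tree $T$. The entries of $(\lambda I-\sigma A_T)^{-1}$ are $(\sigma/\theta)^{\dist(u,v)}/(\theta-1/\theta)$, as one checks by multiplying by $\lambda I-\sigma A_T$. Its block at an edge is thus $D^{-1}$, where
\[
D=\begin{pmatrix}\theta & -\sigma\\ -\sigma & \theta\end{pmatrix}.
\]
Since $\|A_T\|<\nu$, each block of $p(\sigma A_X)$ is at most $D^{-1}+\xi I$ in the positive semidefinite order.

Write $x_e$ for the restriction of $x$ to the endpoints of $e$. Apply~\eqref{eq:dual} to the vector $z$ supported on $U$ with $z_e=Dx_e$ for $e \in P$. As $\|D\|=\theta+1$, we obtain
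\[
x^T(\lambda I-\sigma A_X)x \geq \sum_{e \in P}\left(x_e^TDx_e-(\theta-\tau)\|x_e\|^2\right)=\tau\sum_{u \in U}x_u^2-2\sigma\sum_{uv \in P}x_ux_v .
\]
Equivalently,
\begin{equation}
\label{eq:host}
\sigma x^TA_{X-P}\,x+\tau\sum_{u \in U}x_u^2 \leq \lambda\|x\|^2 .
\end{equation}
Now let $x'$ be any vector on $F$, and let $\omega$ be the weighting. For each edge $uv$ of $F$ we have $2|x'_ux'_v| \leq (x'_v)^2\omega(u)/\omega(v)+(x'_u)^2\omega(v)/\omega(u)$. In the $d$-regular graph containing $F$, the ratios $\omega(u)/\omega(v)$ at a node $v$ sum to at most $\lambda$, and each edge missing from $F$ accounts for at least $1/\tau$. Hence
\begin{equation}
\label{eq:gadget}
\sigma x'^TA_Fx'+\frac1\tau\sum_{v \in F}(d-\deg_F(v))(x'_v)^2 \leq \lambda\|x'\|^2 .
\end{equation}
An edge joining $u \in U$ to $v \in F$ contributes $2\sigma x_ux'_v \leq \tau x_u^2+(x'_v)^2/\tau$ to the quadratic form of $\sigma A_G$ at $(x,x')$. Adding~\eqref{eq:host} and~\eqref{eq:gadget}, this form is at most $\lambda(\|x\|^2+\|x'\|^2)$. For $\sigma=1$ this holds on a subspace of codimension one, so the second largest eigenvalue of $G$ is at most $\lambda$. For $\sigma=-1$ it holds for all vectors, so the smallest eigenvalue is at least $-\lambda$.
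\end{proof}

\subsection{Hiding Shortcuts}
It remains to prove Lemma~\ref{lem:hard}. To choose $X$, we use the following known results.

\begin{theorem}[\cite{HY,Bollobas}]
\label{thm:random}
Fix $d \geq 3$. There is a $\zeta>0$ such that a uniform random $d$-regular graph on $N$ nodes, $N$ even, is an $(N,d,2\sqrt{d-1}+N^{-\zeta})$-graph with probability $1-o(1)$~\cite{HY}. For any fixed $r$, the probability that its girth exceeds $r$ tends to a positive limit~\cite{Bollobas}.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.5]{NS}}]
\label{thm:NS}
In an $(n,d,\lambda)$-graph, for every node $t$ and integer $r \geq 0$, at most $4n^2\Gamma_0^{-r}$ nodes have distance more than $r$ from $t$.
\end{theorem}

Fix a $g$-funnel with root $s$ and a $\tau$-weighting, where $\tau<\theta$. Fix also $\nu \in (2\sqrt{d-1},\lambda)$ and the resulting $R$ from Lemma~\ref{lem:patch}. Let $k$ and $j$ satisfy~\eqref{eq:funnel}, with $k$ large, and put $Q=(d-1)^k$. We use two large constants $C_1,C_2$ that depend on $\eps$. Until the final step, constants hidden in $O$, $\Omega$ and $\Theta$ do not depend on them. We write $L_i$ for the layers of the funnel around $s$.

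\paragraph{The base graph.}
Let $F$ be the subgraph of the funnel induced by layers $0,\dots,j+k+2$. If $|F|$ is odd, remove one node of its last layer. Then $F$ has an even number $2w=O(Qg^k)$ of stubs, all in layers $j+k+1$ and $j+k+2$.

Let $N=2\lceil C_1kQg^k\rceil$. By Theorem~\ref{thm:random}, there is an $(N,d,2\sqrt{d-1}+N^{-\zeta})$-graph $X$ of girth more than $2R+1$. Its value of $\Gamma_0$ is $d-1-O(N^{-\zeta})$. By Theorem~\ref{thm:NS}, there is thus an $r=\lg_{d-1}N+O(1)$, with $r \geq k$, such that every ball of radius $r$ in $X$ has at least $N/2$ nodes. Since $|B_r(t)| \leq 3(d-1)^{r-i}|B_i(t)|$, we get $|B_i(t)|=\Theta((d-1)^i)$ in $X$ for all $t$ and all $i \leq k$.

Let $P$ be a maximal set of edges of $X$ at pairwise distance more than $R$. Every node is within distance $R+1$ of an edge of $P$. Hence $|P|=\Theta(N)$, and every $t \in X$ has $\Theta(Q)$ edges of $P$ within distance $k$. For each of these edges, fix a \emph{route}: a shortest path in $X$ from $t$ to a nearest endpoint of the edge, followed by the edge itself.

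Choose a uniform random subset $P_1 \subseteq P$ of size $w$. A given route contains an edge of $P_1$ with probability at most $(k+1)w/|P|=O(1/C_1)$. Call $t \in X$ \emph{good} if at least half of its routes contain no edge of $P_1$. By Markov's inequality, each $t$ is good with probability $1-O(1/C_1)$. For large $C_1$, we can therefore fix $P_1$ so that all but $\eps N/4$ nodes of $X$ are good. Let $P_2=P \setminus P_1$, so $|P_2|=\Theta(N)$. Patch $F$ into $X$ along $P_1$ in any fixed way, and call the result $G_0$. It has $n=N+|F|=(1+o(1))N$ nodes.

\paragraph{The shortcuts.}
Each of the at least $dQ$ nodes of $L_j$ has a neighbor in $L_{j-1}$, so we can fix a matching $E$ of $Q$ edges between these layers. Let $M=\lceil C_2N/Q\rceil$. Since $g<d-1$, we have $M=o(Q)$.

Draw $M$ edges $p_ip_i'$ from $E$ uniformly without replacement, with $p_i \in L_{j-1}$. Independently, draw $M$ edges $u_iu_i'$ from $P_2$ uniformly without replacement, and let a fair coin decide which endpoint is $u_i$. The $i$'th \emph{switch} replaces $p_ip_i'$ and $u_iu_i'$ by $p_iu_i$ and $p_i'u_i'$. Let $\bG$ be the result of applying all $M$ switches to $G_0$. It is a patching of a subgraph of $F$ into $X$ along a subset of $P$. By Lemma~\ref{lem:patch}, $\bG$ is always an $(n,d,\lambda)$-graph.

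\paragraph{Shortest paths use a nearby shortcut.}
Fix a good target $t$. Let $Y$ be the set of final edges of its routes that avoid $P_1$, each directed along its route. Then $|Y|=\Theta(Q)$. The probability that no $(u_i,u_i')$ lies in $Y$ is at most
\[
\left(1-\frac{|Y|-M}{2|P_2|}\right)^M \leq e^{-\Omega(C_2)} .
\]
The probability that some $(u_i,u_i')$ lies in $Y$ while another switch removes an edge of its route is $O(M^2Qk/N^2)=o(1)$. If neither event happens, then we can walk from $t$ to some $u_i$ in at most $k$ steps, cross to $p_i$, and reach $s$ in $j-1$ more steps. For large $C_2$ and $k$, we conclude
\begin{equation}
\label{eq:short}
\Pr[\dist_{\bG}(s,t)>j+k] \leq \eps/4 .
\end{equation}

Let $W$ be the set of edges of $P_2$ with an endpoint within distance $k$ of $t$ in $G_0$, so $|W|=O(Q)$. Consider any path in $\bG$ from $t$ to $s$ of length at most $j+k$. We claim that one of its first $k+1$ nodes is an endpoint of some $u_iu_i' \in W$. Nodes in layers below $j-1$ have the same neighbors in $\bG$ as in the funnel. The path must therefore visit $L_{j-1}$ with at least $j-1$ steps left, that is, within its first $k+1$ steps. In $G_0$, a path from $t$ can enter $F$ only in the last two layers, so it needs at least $k+2$ steps to reach $L_{j-1} \cup L_j$. Hence one of the first $k+1$ steps uses an edge created by a switch. The first such step starts within distance $k$ of $t$ in $G_0$. It thus starts at some $u_i$ or $u_i'$, and the claim follows.

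\paragraph{Nearby shortcuts are hard to find.}
Let $\Alg$ be an algorithm making at most $q$ queries for the good target $t$. By averaging, we may assume it is deterministic. After $\Alg$ has produced its answer, let it also query the first $k+1$ nodes of that answer, counted from $t$. It now makes at most $q'=q+k+1$ queries. Let $\mathcal{E}_i$ be the event that $u_iu_i' \in W$ and $\Alg$ queries one of $p_i,p_i',u_i,u_i'$. By the claim, if $\dist_{\bG}(s,t) \leq j+k$ and $\Alg$ reports a shortest path, then some $\mathcal{E}_i$ occurs.

To bound $\Pr[\mathcal{E}_i]$, condition on all other switches. Let $I$ be the set of at most $q'$ nodes that $\Alg$ queries when only those switches are applied to $G_0$. This run agrees with the run on $\bG$ up to the first query to one of $p_i,p_i',u_i,u_i'$. So $\mathcal{E}_i$ requires that $I$ contains one of these nodes. Under the conditioning, $I$ is fixed, while $p_ip_i'$ and $u_iu_i'$ are independent and uniform among the unused edges of the matchings $E$ and $P_2$. Therefore
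\[
\Pr[\mathcal{E}_i] \leq \frac{q'}{|P_2|-M}+\frac{q'}{Q-M}\cdot\frac{|W|}{|P_2|-M}=O(q'/N).
\]
By a union bound and~\eqref{eq:short}, $\Alg$ succeeds with probability at most $\eps/4+O(C_2q'/Q)$.

A uniform random target is good with probability at least $1-\eps/4-o(1)$. The overall success probability is thus at most $\eps$ when $q$ is at most a small enough constant times $Q$ and $k$ is large. Finally, with $C_1$ and $C_2$ fixed, we have $n=\Theta(kQg^k)=\Theta(kQ^{1/\alpha(g)})$ and $k=\Theta(\ln n)$. Hence $Q=\Theta((n/\ln n)^{\alpha(g)})$. This proves Lemma~\ref{lem:hard}, and with it Theorems~\ref{thm:lower} and~\ref{thm:all}.

\end{document}
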